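# Tight Hardness of Anonymous Independent Reward Scheme Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A content platform with a fixed budget wants to maximize total quality, and pays each agent according to her own content only. Chen, Tang, Wang, Xiao and Yang proved that optimizing such an anonymous independent reward scheme (AIRS) is NP-hard for general costs, and that in their convex model a linear scheme earns half of the optimum. We determine how much better an efficient algorithm can do, assuming that P ≠ NP and that the platform resolves ties.

When costs are arbitrary finite tables, not necessarily monotone, the linear scheme still earns $1/2$, and no polynomial-time algorithm earns $1/2+\epsilon$. We then let costs be multiples of a fixed convex function $c$, and let each agent pick a content category from a private repertoire. We find the exact approximation threshold for every such $c$, and it is attained by ignoring the categories. The threshold is below $1$ unless $c$ is linear, equals $r^{-1/r}$ for $c(x)=x^r$, and has infimum $1-1/e$.

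## 1 Introduction

Platforms for user-generated content pay creators out of a limited budget, without knowing how costly content is for each of them. Any reward that attracts a weak creator can also be claimed by a strong one, who then earns more than her cost. A good reward scheme keeps this surplus small.

Chen et al. [1] study this problem for anonymous independent reward schemes, in which one reward function is applied to each agent separately. They compute the optimal AIRS when an agent of type $t$ pays $h(t)c(x)$ for quality $x$ and $c$ is convex. They also show that a linear reward achieves a tight ratio of $1/2$ in this model, and that the problem is NP-hard for general costs.

The last two results leave a wide gap. The example for the ratio $1/2$ has a single agent, so its optimum is easy to compute. The hardness proof starts from Subset Sum and excludes no approximation ratio. We ask how far an efficient designer can improve on the simple schemes.

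We answer the question in two settings. In the first, content is a single number, as in [1], and each type has a finite table of feasible qualities and costs. In the second, the cost is still $h(t)c(x)$, but content also has an observable *category*, such as a topic or a format. Each agent can work only in some categories, and the number of categories is part of the input. A platform may use categories to keep strong agents away from rewards meant for weak ones. We show that doing so efficiently cannot improve its worst-case guarantee at all.

The table gives the best polynomial-time ratios, assuming P ≠ NP. The algorithm may spend $\beta B$ for a fixed $\beta\ge1$, and is compared with the optimal AIRS for budget $B$. The platform chooses among best responses, as in Problem (P1) of [1]. A scheme is *blind* if it ignores categories.

| Setting | Threshold | At $\beta=1$ | Attained by |
|---|---|---|---|
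| Finite tables, not necessarily monotone | $\beta/(1+\beta)$ | $1/2$ | linear scheme |
| Categories, any fixed convex $c$ | $\rho_\beta(c)$, Eq. (2) | below $1$ unless $c$ is linear | optimal blind AIRS |
| Categories, $c(x)=x^r$, $r>1$ | $(\beta/r)^{1/r}$ | $r^{-1/r}$ | linear scheme |
| Categories, infimum over convex $c$ | $\beta(1-e^{-1/\beta})$ | $1-1/e$ | optimal blind AIRS |

All four rows come from one reduction. For any fixed distribution of cost coefficients, it is NP-hard to tell whether categories remove almost all of the agents' surplus or are almost useless.

Section 2 gives the model and Section 3 treats blind schemes. Section 4 identifies set systems that force each of the two extremes, and Section 5 shows that they are hard to tell apart. Section 6 derives the results on linear schemes. It also shows that if agents always break ties toward higher quality, no constant ratio is achievable, even for nondecreasing costs of one variable. Section 7 extends the hardness to vector-valued content and, for i.i.d. agents, to schemes that compare agents with each other.

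### 1.1 Related Work

One related line of work concerns the complexity of contracts. Xiao et al. [2] prove NP-hardness for a common contract with observable actions. With hidden actions and private types, Guruganesh et al. [3] prove APX-hardness. Castiglioni et al. [4] show that the guarantees of linear contracts in that model are, in order of magnitude, the best achievable efficiently, which is the closest precedent for our conclusion. These papers maximize profit without a budget. Our problem has a budget and admits constant ratios, and we determine the constants. Repertoires are a form of partial verification [5], whose computational aspects are studied in [6].

A second line compares procurement rules with the first best, where agents are paid only their costs [7]. For large markets, Anari et al. [8] obtain $1/2$ with a uniform price and the optimal ratio $1-1/e$ in general. Bergemann et al. [9] show that paying a constant share of value is optimal in the worst case for power utilities. Anagnostides et al. [10] prove a tight factor $2$ for deterministic cost-oblivious payment rules in large markets.

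The lower bounds in these papers reflect what the designer does not know. Ours are computational, and the benchmark is the best AIRS for a known distribution. We do borrow from them when evaluating $\rho_\beta(c)$. Theorem 4(b) adapts the constant and the worst-case distribution of [8], and Theorem 5 uses a discrete version of the power law in [9].

## 2 Preliminaries

There is a finite set $J$ of categories and a finite set of types. Type $t$ has a coefficient $h(t)>0$ and a nonempty *repertoire* $J(t)\subseteq J$. Its *mass* $f(t)>0$ is the expected number of agents of that type. Such an agent chooses one category $j\in J(t)$ and a quality $x\ge0$, at cost $h(t)c(x)$.

The function $c:[0,\infty)\to[0,\infty]$ is fixed and nondecreasing, with $c(0)=0$. When we call $c$ *convex*, we also require it to be finite and strictly increasing. A convex $c$ with $|J|=1$ is the main model of [1].

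**Definition 1.** An *AIRS* is a function $R:J\times\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A *solution* consists of an AIRS and, for each type $t$, a distribution over her actions $(j,x)$ that maximize the utility $R(j,x)-h(t)c(x)$. Its *gross product* is the expected total quality. Its *expenditure* is the expected total reward.

By Carathéodory's theorem, we may take the distributions to have finite support. Utilities are nonnegative, because quality $0$ is free. Let $\mathrm{OPT}(b)$ be the supremum of the gross product over solutions with expenditure at most $b$.

The input lists the types and a budget $B>0$, using rational numbers. Fix $\beta\ge1$. A *$(\rho,\beta)$-approximation* returns a solution with expenditure at most $\beta B$ and gross product at least $\rho\,\mathrm{OPT}(B)$.

A *population* consists of coefficients $h_1>\dots>h_m>0$ with masses $f_1,\dots,f_m>0$, so a larger index means a stronger agent. We write $F_k=\sum_{l\ge k}f_l$ and $h_{m+1}=F_{m+1}=0$. Let $A(b)$ be the value of $\mathrm{OPT}(b)$ for this population with a single category. The *first best* is

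$$\mathrm{FB}(b)=\sup\Big\{\sum_k f_kz_k \;:\; z\ge0,\ \sum_k f_kh_kc(z_k)\le b\Big\}.$$

## 3 The Optimal Blind AIRS

Repertoires do not matter under a blind AIRS. Hence $A(b)$ is also the best gross product of a blind AIRS, once types are grouped by coefficient. We first record the standard way to implement monotone behavior, in a form that needs no convexity.

**Lemma 1.** Let $0=y_0\le y_1\le\dots\le y_m$ with $c(y_m)<\infty$, and put $u_k=\sum_{i<k}(h_i-h_{i+1})c(y_i)$. There is a blind AIRS under which, for each $k$, every $x\in[y_{k-1},y_k]$ is a best response for coefficient $h_k$ and gives utility $u_k$.

*Proof.* Set $R(x)=\min_k\{u_k+h_kc(x)\}$ for $x\le y_m$, and $R(x)=0$ otherwise. An agent with coefficient $h_k$ then never obtains more than $u_k$. Term $k+1$ of the minimum exceeds term $k$ by $(h_k-h_{k+1})(c(y_k)-c(x))$. So term $k$ is smallest on $[y_{k-1},y_k]$, and there she obtains exactly $u_k$. ∎

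Now let $c$ be convex, and put $\alpha_k=h_kF_k-h_{k+1}F_{k+1}>0$. Theorem 1 of [1] states that

$$A(b)=\max\Big\{\sum_k f_kx_k\;:\;0\le x_1\le\dots\le x_m,\ \sum_k\alpha_kc(x_k)\le b\Big\}.\tag{1}$$

The same paper solves (1) efficiently, given access to $c$, its derivative and their inverses. As there, our algorithmic statements for convex $c$ hold up to an arbitrarily small numerical error.

Both $A$ and $\mathrm{FB}$ are concave, nondecreasing and unbounded, and both vanish at $0$. In particular, $A(\theta b)\le\theta A(b)$ for $\theta\ge1$. Define

$$\rho_\beta(c)=\inf\frac{A(\beta B)}{\mathrm{FB}(B)},\tag{2}$$

where the infimum is over all populations and all $B>0$. If each of $f_k$, $\alpha_k$ and $b$ changes by a factor of at most $\theta$, the value of (1) changes by a factor of at most $\theta^3$. The same reasoning applies to $\mathrm{FB}$. So the infimum may be restricted to rational data.

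**Theorem 1.** For convex $c$, the optimal blind AIRS for budget $\beta B$ is a $(\rho_\beta(c),\beta)$-approximation.

*Proof.* Take a solution with expenditure at most $B$. Its total production cost is at most $B$, since utilities are nonnegative. Let $z_k$ be the mean quality of the agents with coefficient $h_k$. Jensen's inequality gives $\sum_kf_kh_kc(z_k)\le B$. Thus $\mathrm{OPT}(B)\le\mathrm{FB}(B)$, and the claim follows from (2). ∎

## 4 Layered Instances

Fix a population. In this section $c$ need not be convex.

A *layered system* consists of $m$ nonempty lists $T_1,\dots,T_m$ of nonempty subsets of $J$, with repetitions allowed. It defines an instance in which each member of $T_k$ is the repertoire of a type with coefficient $h_k$ and mass $f_k/|T_k|$.

**Definition 2.** A layered system is

1. *$\delta$-partitioned* if there are disjoint sets $C_1,\dots,C_m\subseteq J$ such that, for each $k$, at least a $1-\delta$ fraction of $T_k$ meets $C_k$ and no other $C_i$;
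2. *$\delta$-expanding* if, whenever a set $C\subseteq J$ meets at least a $\delta$ fraction of $T_k$, it meets at least a $1-\delta$ fraction of $T_l$ for every $l>k$.

### 4.1 Partitioned Systems

In a partitioned system, the platform can make a separate offer to each layer.

**Lemma 2.** Fix qualities $z_1,\dots,z_m$ and a budget $B>\sum_kf_kh_kc(z_k)$. For all sufficiently small $\delta$, every $\delta$-partitioned system has $\mathrm{OPT}(B)\ge(1-\delta)\sum_kf_kz_k$.

*Proof.* Let $\eta=\big(B-\sum_kf_kh_kc(z_k)\big)/(2F_1)$ and $P_k=h_kc(z_k)+\eta$. Assume $\delta\max_kP_k\le\eta$. Set $R(j,z_k)=P_k$ for $j\in C_k$, and $R=0$ elsewhere.

Consider a type in $T_k$ that meets $C_k$ and no other $C_i$. She gets utility $\eta$ from a rewarded action and at most $0$ from any other, so she produces $z_k$. This gives the stated gross product. The remaining types have mass at most $\delta F_1$. The expenditure is therefore at most $\sum_kf_kP_k+\delta F_1\max_kP_k\le B$. ∎

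### 4.2 Expanding Systems

In an expanding system, strong agents can imitate weak ones. Imitation in the other direction, or within a layer, may be impossible. A solution therefore need not be monotone in ability. We first bound the utilities from below, and then sort the qualities.

Fix a $\delta$-expanding system with $\gamma:=2\delta F_1/f_m<1$, and fix a solution. Let $\xi_k$ be the quality produced by a uniformly random type in $T_k$. Let $Q_k$ be the largest number with $\Pr[\xi_k\ge Q_k]\ge2\delta$, so that $\Pr[\xi_k>Q_k]<2\delta$. Define

$$\bar Q_k=\max_{i\le k}Q_i,\qquad U_l=\sum_{i<l}(h_i-h_{i+1})\,c(\bar Q_i).$$

These numbers are finite, because each $Q_i$ is the quality of a best response.

**Lemma 3.** For every $l$, at least a $1-\delta$ fraction of $T_l$ has utility at least $U_l$.

*Proof.* We use induction, starting from $U_1=0$. For $l>1$, choose $k<l$ with $Q_k=\bar Q_{l-1}$. Then $\bar Q_i=Q_k$ for $k\le i<l$, so

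$$U_l=U_k+(h_k-h_l)\,c(Q_k).$$

At least a $2\delta$ fraction of $T_k$ uses, with positive probability, an action of quality at least $Q_k$. By induction, at least a $\delta$ fraction both does so and has utility at least $U_k$. Select one such action for each of these types, and let $C$ be the set of categories of the selected actions.

The set $C$ meets at least a $\delta$ fraction of $T_k$, and hence at least a $1-\delta$ fraction of $T_l$. A type in $T_l$ that meets $C$ can copy a selected action $(j,x)$. Her utility from it is at least $U_k+(h_k-h_l)c(x)\ge U_l$. ∎

**Lemma 4.** In a $\delta$-expanding system with $\gamma<1$, for every $b\ge0$,

$$\mathrm{OPT}(b)\le\frac1{1-\gamma}\,A\Big(\frac b{1-\delta}\Big).$$

*Proof.* Take a solution with gross product $X$ and expenditure at most $b$. Let $\Gamma=\sum_kf_kh_k\mathbb E[c(\xi_k)]$ be its production cost. Each reward is a cost plus a utility, so Lemma 3 gives

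$$b\ge\Gamma+(1-\delta)\sum_kf_kU_k.\tag{3}$$

Let $\nu_k$ be the measure that puts mass $\gamma f_k$ at $0$ and spreads mass $(1-\gamma)f_k$ according to the law of $\xi_k$. Cut $\nu=\sum_k\nu_k$ from left to right into consecutive pieces $\nu'_1,\dots,\nu'_m$ of masses $f_1,\dots,f_m$, splitting atoms if necessary. Let $y_k$ be the largest point in the support of $\nu'_k$, and let $y_0=0$.

The piece $\nu'_k$ is supported on $[y_{k-1},y_k]$. By Lemma 1, there is a blind solution in which the agents with coefficient $h_k$ follow $\nu'_k$ and have utility $u_k$. Its gross product is $\int x\,d\nu=(1-\gamma)X$. We bound the two parts of its expenditure.

*Production cost.* Summation by parts gives

$$\sum_kh_k\int c\,d\nu'_k=\sum_k(h_k-h_{k+1})\int c\,d(\nu'_1+\dots+\nu'_k).$$

The measure $\nu'_1+\dots+\nu'_k$ is the leftmost part of $\nu$ with its mass, and $c$ is nondecreasing. Replacing it by $\nu_1+\dots+\nu_k$ can only increase the integral. So the production cost is at most $(1-\gamma)\Gamma$.

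*Utilities.* For $k<m$, the layers up to $k$ put mass at most $2\delta F_1$ strictly above $\bar Q_k$. The other layers put at most $(1-\gamma)F_{k+1}$ there. Since $2\delta F_1=\gamma f_m\le\gamma F_{k+1}$, we get

$$\nu\big((\bar Q_k,\infty)\big)\le F_{k+1}.$$

Thus the first $k$ pieces lie in $[0,\bar Q_k]$, which means $y_k\le\bar Q_k$. It follows that $u_l\le U_l$ for every $l$.

By (3), the blind solution spends at most $\Gamma+\sum_kf_kU_k\le b/(1-\delta)$. Hence $(1-\gamma)X\le A(b/(1-\delta))$. ∎

## 5 NP-Hardness

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, a label set $[q]=\{1,\dots,q\}$, and a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$.

The PCP theorem [11, 12] and parallel repetition [13] give the following. For every $\sigma>0$, there are a constant $q$ and a polynomial-time reduction from SAT to Label Cover with $q$ labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\sigma$ fraction. By duplicating labels, we may take $q$ to be a multiple of any given constant.

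**Lemma 5.** For fixed $m$ and $\delta\in(0,1/2)$, there is a polynomial-time map from formulas to layered systems that sends satisfiable formulas to $\delta$-partitioned systems and unsatisfiable ones to $\delta$-expanding systems.

*Proof.* Let $D=\lceil2/\delta^2\rceil$ and $\sigma=\delta/(16D^{2m})$. Take the Label Cover instance for this $\sigma$, with $q$ a multiple of $D^m$. Put $s_k=qD^{k-m-1}$ for $k\in[m]$.

*Construction.* A *token* is a pair consisting of a vertex and a label. A *random token* is drawn by choosing uniformly an edge, one of its two endpoints, and a label. The categories are the triples $(k,e,a)\in[m]\times E\times[q]$. For $e=(u,v)$, the category $(k,e,a)$ *carries* the tokens $(u,a)$ and $(v,\pi_e(a))$.

A member of $T_k$ is specified by a uniformly random edge $e$ and $s_k$ independent random tokens. It contains

- the categories $(k,e,a)$ for all $a\in[q]$, and
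- every category $(i,e',a)$ with $i<k$ that carries one of these tokens.

The list $T_k$ enumerates all $|E|(2q|E|)^{s_k}$ outcomes. This is polynomial, because $s_k$ is a constant.

*Satisfiable case.* Let $\ell$ satisfy all edges, and put $C_k=\{(k,e,\ell(u)):e=(u,v)\in E\}$. Every member of $T_k$ meets $C_k$. It meets another $C_i$ only if one of its tokens has the form $(w,\ell(w))$. This has probability at most $s_k/q\le1/D\le\delta$.

*Unsatisfiable case.* Suppose $C$ meets at least a $\delta$ fraction of $T_k$. Let $W$ be the set of tokens carried by the categories $(i,e,a)\in C$ with $i\le k$. Let $\omega$ be the probability that a random token lies in $W$. We claim that $s_k\omega\ge\delta/2$. The argument is the usual list decoding of Label Cover, as in [14].

Assume $s_k\omega<\delta/2$. Call an edge $e$ *covered* if $(k,e,a)\in C$ for some $a$. A member of $T_k$ meets $C$ only if its edge is covered or one of its tokens is in $W$. So more than a $\delta/2$ fraction of the edges is covered.

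Write $W(w)=\{a:(w,a)\in W\}$. The mean of $|W(u)|+|W(v)|$ over the edges $(u,v)$ is

$$2q\omega<\delta q/s_k\le\delta D^m.$$

By Markov's inequality, this sum exceeds $4D^m$ on less than a $\delta/4$ fraction of the edges. Hence more than a $\delta/4$ fraction of the edges is covered and has $|W(u)|\,|W(v)|\le4D^{2m}$.

Label each vertex $w$ independently and uniformly from $W(w)$, or arbitrarily if $W(w)$ is empty. A covered edge has a satisfying pair in $W(u)\times W(v)$. The expected fraction of satisfied edges therefore exceeds $\delta/(16D^{2m})=\sigma$. This contradiction proves the claim.

Now let $l>k$. A member of $T_l$ meets $C$ whenever one of its tokens is in $W$. Since $s_l\ge Ds_k$, the fraction of $T_l$ that misses $C$ is at most

$$(1-\omega)^{s_l}\le e^{-D\delta/2}\le e^{-1/\delta}\le\delta.\qquad∎$$

Combining Lemmas 2, 4 and 5 with a small enough $\delta$ gives our main reduction.

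**Theorem 2.** Fix any nondecreasing $c$ with $c(0)=0$, a rational population, qualities $z_1,\dots,z_m$, a rational budget $B>\sum_kf_kh_kc(z_k)$, and $\epsilon>0$. There is a polynomial-time map from formulas to instances with categories such that:

1. if the formula is satisfiable, then $\mathrm{OPT}(B)\ge(1-\epsilon)\sum_kf_kz_k$;
2. otherwise, $\mathrm{OPT}(b)\le(1+\epsilon)A((1+\epsilon)b)$ for every $b\ge0$.

Multiplying all masses and the budget by a polynomially bounded integer makes the masses integral, and it changes no ratio. The instances can then be realized by $n=\sum_tf(t)$ agents with known types. They can also be realized by $n$ i.i.d. agents, each having type $t$ with probability $f(t)/n$.

We can now match Theorem 1.

**Theorem 3.** Let $c$ be convex and $\rho>\rho_\beta(c)$. Unless P = NP, there is no polynomial-time $(\rho,\beta)$-approximation for instances with categories.

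*Proof.* Choose a rational population and a rational $B_0$ with $A(\beta B_0)<\rho\,\mathrm{FB}(B_0)$. Let $z$ attain $\mathrm{FB}(B_0)$. Apply Theorem 2 with a rational $\epsilon$ and $B=(1+\epsilon)B_0$.

For a satisfiable formula, the algorithm returns gross product at least $\rho(1-\epsilon)\mathrm{FB}(B_0)$. For an unsatisfiable one, it returns at most

$$(1+\epsilon)A\big((1+\epsilon)^2\beta B_0\big)\le(1+\epsilon)^3A(\beta B_0).$$

For small $\epsilon$ the first constant exceeds the second, so the algorithm decides SAT. ∎

The next theorem locates the threshold. By part (a), every nonlinear convex cost is hard to approximate within some constant.

**Theorem 4.** Let $c$ be convex.

(a) $\rho_1(c)=1$ if $c$ is linear, and $\rho_1(c)<1$ otherwise.

(b) $\rho_\beta(c)\ge\beta(1-e^{-1/\beta})$. The costs $c_M(x)=\max\{x,\,1+M(x-1)\}$ approach this bound as $M\to\infty$.

*Proof.* (a) If $c$ is linear, the first best uses only the strongest agents. Since $\alpha_m=f_mh_m$, this profile is feasible in (1), and $A=\mathrm{FB}$.

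Otherwise $c(x)/x$ is nondecreasing and not constant, so $c(2x)>2c(x)$ for some $x$. Take $f=(1,1)$, $h=(1+\eta,1)$ and $B=(2+\eta)c(x)$, with $\eta>0$ so small that $B<c(2x)$. Then $\mathrm{FB}(B)\ge2x$.

Let $(x_1,x_2)$ be optimal in (1). If $x_1=0$, then $A(B)=x_2<2x$. If $x_1>0$, the production cost is below $B$, because $\alpha_1=1+2\eta>f_1h_1$. The first best can then increase $x_2$. In both cases $A(B)<\mathrm{FB}(B)$.

(b) Since $A$ is concave and unbounded, there are $L\ge0$ and $\lambda>0$ with $A(b)\le L+\lambda b$ for all $b\ge0$, with equality at $b=\beta B$.

Let $z$ attain $\mathrm{FB}(B)$, and consider the reward $p\min\{x,\max_kz_k\}$. Let $X(p)$ be its gross product and $\Phi(p)$ the total utility. The function $\Phi$ is convex and Lipschitz, $\Phi(0)=0$, and $X(p)$ is a subgradient at $p$. The expenditure is $pX(p)$, so $X(p)\le L+\lambda pX(p)$.

Put $p^*=(1-e^{-1/\beta})/\lambda$. The agents are free to produce $z$, and so

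$$p^*\,\mathrm{FB}(B)-B\le\Phi(p^*)=\int_0^{p^*}X(p)\,dp\le\int_0^{p^*}\frac{L\,dp}{1-\lambda p}=\frac L{\lambda\beta}.$$

Multiplying by $\lambda\beta$ gives $\beta(1-e^{-1/\beta})\mathrm{FB}(B)\le L+\lambda\beta B=A(\beta B)$.

For tightness, let $K=e^{1/\beta}$, and define a population by

$$F_k=1+(K-1)\frac{m+1-k}m,\qquad h_k=1-\frac1{F_k}\qquad(k\in[m]).$$

Then $\alpha_k=f_k$ for $k<m$, and $\alpha_m=f_m-1$. Take the cost $c_M$ with $M\ge1$ and the budget $B=\sum_kf_kh_k$. Everyone can produce quality $1$ in the first best, so $\mathrm{FB}(B)\ge K$. A feasible point of (1) with budget $\beta B$ satisfies

$$\sum_kf_kx_k=x_m+\sum_k\alpha_kx_k\le1+\frac{\beta B}{M\alpha_m}+\beta B.$$

Hence $\limsup_{M\to\infty}\rho_\beta(c_M)\le(1+\beta B)/K$ for every $m$. As $m\to\infty$, the budget tends to $\int_1^K(1-1/F)\,dF=K-1-1/\beta$. The bound then tends to $\beta(1-1/K)$. ∎

## 6 The Linear Reward Scheme

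This section gives two settings in which no efficient algorithm has a better guarantee than the reward $R(x)=px$. The first is that of power costs. For quadratic costs and $\beta=1$, the threshold is $1/\sqrt2$.

**Theorem 5.** Let $c(x)=x^r$ with $r>1$. Then $\rho_\beta(c)=(\beta/r)^{1/r}$, and a linear scheme attains this ratio on every instance with categories.

*Proof.* Put $s=1/(r-1)$. For positive weights $w_k$, Hölder's inequality gives

$$\max\Big\{\sum_kf_kx_k:\sum_kf_kw_kx_k^r\le b\Big\}=b^{1/r}\Big(\sum_kf_kw_k^{-s}\Big)^{1-1/r},\tag{4}$$

and the maximizer is proportional to $w_k^{-s}$.

At price $p$, an agent with coefficient $h_k$ produces $(p/(rh_k))^s$ and is paid $r$ times her cost. By (4) with $w_k=h_k$, the price that spends $\beta B$ yields

$$\mathrm{FB}(\beta B/r)=(\beta/r)^{1/r}\,\mathrm{FB}(B).$$

Since $\mathrm{OPT}\le\mathrm{FB}$, this proves the guarantee. It also shows $\rho_\beta(c)\ge(\beta/r)^{1/r}$.

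For the converse, take $a\in(0,1)$, and let $h_k=a^k$ and $F_k=a^{sk}$ for $k\in[m]$. For $k<m$ we have $f_kh_k^{-s}=1-a^s$ and $\alpha_k/f_k=\kappa h_k$, where $\kappa=(1-a^{1+s})/(1-a^s)$. Also $f_mh_m^{-s}=1$ and $\alpha_m/f_m=h_m$. Drop the monotonicity constraints in (1), and apply (4) with $w_k=\alpha_k/f_k$. This gives

$$\frac{A(\beta B)}{\mathrm{FB}(B)}\le\beta^{1/r}\left(\frac{(m-1)(1-a^s)\kappa^{-s}+1}{(m-1)(1-a^s)+1}\right)^{1-1/r}.$$

As $m\to\infty$, the right side tends to $(\beta/\kappa)^{1/r}$. Finally, $\kappa\to(1+s)/s=r$ as $a\to1$. ∎

The second setting has no categories. In a *table instance*, each type lists finitely many qualities with nonnegative costs, including quality $0$ at cost $0$. Unlisted qualities are infeasible. The reward depends on quality alone, exactly as in [1].

**Theorem 6.** For table instances, a linear scheme gives a polynomial-time $(\frac\beta{1+\beta},\beta)$-approximation. Unless P = NP, there is no polynomial-time $(\rho,\beta)$-approximation with $\rho>\frac\beta{1+\beta}$.

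*Proof.* The guarantee follows the argument of [1, Theorem 6], without using convexity. Assume that some type lists a positive quality, since otherwise there is nothing to prove. The gross product $X$ at price $p$ is a nondecreasing step function with polynomially many jumps. At a jump, mixing best responses gives every intermediate value. So we can compute a price $p>0$ and responses with $pX=\beta B$.

Take any solution with gross product $X^*$ and expenditure at most $B$. Its production cost is at most $B$. At price $p$ the agents could repeat its actions, and their total utility is at most $pX$. Thus $pX^*-B\le pX$, which gives $X^*\le(1+1/\beta)X$.

For hardness, let $c(x)=1$ on $(0,1]$ and $c(x)=\infty$ for $x>1$. Choose a rational $g>\beta$ with $g/(1+g)<\rho$. Then choose rationals $B>1$ and $\epsilon,\eta\in(0,1)$ such that

$$(1+\epsilon)\beta B<g,\qquad 1+\eta g<B,\qquad(1+\epsilon)g<\rho(1-\epsilon)^2(1+g).$$

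Apply Theorem 2 with $h=(1,\eta)$, $f=(1,g)$ and $z=(1,1)$.

We claim that $A(b)\le g$ for $b<g$. If a weak agent produces some $x>0$, then $R(x)\ge R(0)+1$. Strong agents then strictly prefer $x$ to $0$. All positive feasible qualities cost them the same, so each is paid at least $R(x)\ge1$, and the expenditure is at least $g$. Hence with $b<g$ only strong agents produce, which proves the claim.

To remove the categories, number them $1,\dots,d$ and put $x_j=1-\epsilon j/d$. Type $t$ lists quality $0$ at cost $0$, and quality $x_j$ at cost $h(t)$ for each $j\in J(t)$.

Suppose the formula is satisfiable. The scheme of Lemma 2 pays only for actions $(j,1)$. Paying the same amounts for the qualities $x_j$ gives gross product at least $(1-\epsilon)^2(1+g)$ within budget $B$.

Suppose it is unsatisfiable. Any solution of the table instance gives a solution with categories that has the same expenditure and gross product: pay $R(x_j)$ for $(j,x_j)$, pay $R(0)$ for $(j,0)$, and pay nothing otherwise. With budget $\beta B$, the gross product is therefore at most $(1+\epsilon)A((1+\epsilon)\beta B)\le(1+\epsilon)g$.

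By the choice of $\epsilon$, a $(\rho,\beta)$-approximation separates the two cases. ∎

The costs in Theorem 6 are not monotone, since an agent cannot produce the qualities between those she lists. The hardness proof in [1, Section 5] uses nondecreasing costs and a different convention, under which each agent takes her best response of highest quality. With that convention, the problem cannot be approximated within any constant.

**Theorem 7.** Suppose that types are known, there are no categories, costs are nondecreasing step functions, and each agent takes her best response of highest quality. Unless P = NP, there is no polynomial-time $(\rho,1)$-approximation for any $\rho>0$.

*Proof.* Take a Set Cover instance with $N$ elements, sets $S_1,\dots,S_d$ and size bound $k$. Put

$$L=2N+1,\qquad K=2d(2N+Lk)+1,\qquad Z=(2N+Lk)(K+2d),$$

so that $LK(k+1)>Z$. Let $B=2Z+1$ and $M>d$. There are three kinds of agents, all with cost $0$ at quality $0$.

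- One *star* has cost $K+2j$ on $(j-1,j]$ for $j\in[d]$, cost $Z+1$ on $(d,M]$, and infinite cost above $M$.
- Each element $i$ has two *twins*. Their cost is the star's, reduced by $1$ on each $(j-1,j]$ with $i\in S_j$.
- Each set $S_j$ has $L$ *followers*. Their cost is the star's, reduced by $1$ on $(j-1,j]$ and infinite above $d$.

Given a cover of size at most $k$, set $R(j)=K+2j-\frac12$ for each $S_j$ in the cover, $R(M)=Z+1$, and $R=0$ elsewhere. The star produces $M$. The twins and the followers of the cover receive at most $Z$ in total, and all other agents produce $0$. So gross product at least $M$ is feasible.

Conversely, suppose that some agent produces $x>d$ within the budget. Only one agent can be paid $Z+1$ or more, and twins act alike. So this agent is the star, and she is the only one above $d$.

A twin of element $i$ would get the star's utility at $x$. She chooses a lower quality $x'$, so she gets strictly more there. This is possible only if her cost at $x'$ is below the star's, that is, if $x'\in(j-1,j]$ with $i\in S_j$. The followers of $S_j$ can get the same utility, which exceeds $R(0)$. They therefore produce a positive quality, and each is paid at least $K$. The sets $S_j$ obtained in this way form a cover. Since $LK(k+1)>Z$, there are at most $k$ of them.

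Thus, if there is no cover of size at most $k$, the gross product is at most $d(1+2N+Ld)$. Choosing $M>d(1+2N+Ld)/\rho$ completes the reduction. ∎

## 7 Hardness for Other Schemes

We return to ties chosen by the platform, and first consider rewards that depend on several numerical attributes. Content is now a nonnegative vector $y$. Its quality $|y|$ is the sum of its coordinates, and an AIRS is any nonnegative function of $y$.

**Theorem 8.** Unless P = NP, there is no polynomial-time $(\rho,\beta)$-approximation in either of the following cases.

(a) $\rho>\beta/(1+\beta)$, content lies in $\mathbb R^2_{\ge0}$, and costs are nondecreasing in each coordinate.

(b) $c$ is convex, $\rho>\rho_\beta(c)$, and content lies in $\mathbb R^3_{\ge0}$. Each type has the convex cost function that equals $h(t)c(|y|)$ on her own convex polyhedral cone and is infinite elsewhere.

*Proof.* Lemmas 3 and 4 use categories in only one way. Each action of type $t$ belongs to some $j\in J(t)$ such that every type with $j$ in her repertoire can copy it. We preserve this property in both cases.

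(a) Take the instance with categories $1,\dots,d$ from the proof of Theorem 6, and let $v_j=(j/d,1-j/d)$. Type $t$ can produce $0$ for free, and any other $y$ at cost $h(t)$ provided that $y\le v_j$ for some $j\in J(t)$. The copying property holds. Only types with $j\in J(t)$ can produce $v_j$, so Lemma 2 applies with its rewards placed at the points $v_j$.

(b) Take the instance from the proof of Theorem 3. In the triangle $\{y\ge0:|y|=1\}$, draw a convex polygon with one vertex $v_j$ per category, using rational points on a parabola. Cut off pairwise disjoint, relatively open corners $K_j\ni v_j$ by straight lines. Type $t$ uses the cone over the polygon with the corners $K_j$, $j\notin J(t)$, removed. This cone is convex.

Assign a nonzero $y$ to category $j$ if $y/|y|\in K_j$. Assign all other available content to one new category, which lies in every repertoire. The copying property holds. The new category preserves $\delta$-expansion, because any set containing it meets every repertoire. Lemma 2 applies with reward $P_k$ at the points $z_kv_j$ for $j\in C_k$, omitting the rewards of layers with $z_k=0$. ∎

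Finally, we allow an arbitrary map from the agents' action profile to nonnegative rewards. This includes proportional schemes, rank-order contests and schemes that are not anonymous.

**Theorem 9.** Let $c$ be convex and $\rho_1(c)<\rho<1$. Given an instance with categories and i.i.d. agents, and a number $V$, it is NP-hard to distinguish the following cases.

1. Some AIRS achieves gross product at least $V$ within budget $B$.
2. No reward scheme has a Bayes–Nash equilibrium with expected expenditure at most $B$ and gross product at least $\rho V$.

*Proof.* Use the i.i.d. form of the instances in the proof of Theorem 3, with $\beta=1$. Let $A$ and $B$ refer to the scaled population. It suffices to show that, for an unsatisfiable formula, the bound $(1+\epsilon)A((1+\epsilon)B)$ holds for every scheme.

Fix an equilibrium in which agent $i$ has expected quality $X_i$ and expected reward $b_i$, where $\sum_ib_i\le B$. As in [1, Theorem 7], average her reward over the actions of the others. By independence, the result depends on her action and not on her type. It is thus an AIRS to which her strategy is a best response.

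Offering this AIRS to all $n$ agents shows that $nX_i\le\mathrm{OPT}(nb_i)$. Theorem 2 and the concavity of $A$ now give

$$\sum_iX_i\le\frac{1+\epsilon}n\sum_iA\big((1+\epsilon)nb_i\big)\le(1+\epsilon)A\big((1+\epsilon)B\big).\qquad∎$$

## 8 Conclusion

We determined the approximability of AIRS design for finite cost tables, and for every convex cost function when agents choose among categories. Unless P = NP, the linear scheme is the best efficient choice in the worst case for tables and for power costs. For every convex cost, the same holds for the blind scheme computed in [1].

Our lower bound of $1/2$ needs either non-monotone costs or a second attribute. It does not cover nondecreasing costs of one variable with ties chosen by the platform.

Two questions arise from this work. How does the best ratio depend on the number of categories, or on the size of the repertoires? Does $\rho_\beta(c)$ have a closed form for a general convex $c$?
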